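# Lagrange Multipliers under the Interior Point Assumption: Continuity, Borel Regularity, and Medial Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Chen derived Lagrange multipliers for convexlike set-valued problems from the assumption that the range of the equality constraint has an interior point. This paper determines what that assumption yields. For arbitrary convexlike data it guarantees continuous multipliers if and only if every linear functional on the constraint space is continuous, so their theorem fails in every infinite dimensional Banach space. For closed data in a locally convex space, it does so if and only if the dual has Šmulian's intersection property. For closed data with constraints in the measures on an uncountable compact metric space, universally measurable multipliers always exist if and only if a medial limit exists. This multiplier theorem is therefore independent of ZFC. Borel multipliers need not exist, and a unique Borel multiplier can have arbitrarily high Baire class.

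## 1. INTRODUCTION

An equality constraint with values in an infinite dimensional space $W$ is the delicate part of a multiplier theorem, because its ordering cone $\{0\}$ has no interior. Li and Chen [7] treated such constraints for set-valued maps on an abstract set. Besides a convexlike condition and solid ordering cones, they required only that the range of the constraint have an interior point. From the resulting alternative theorem they deduced multiplier, saddle point and duality theorems. Their work was continued in [14].

Other sufficient conditions rest on topological properties of the data. Rockafellar [10] showed that a proper lower semicontinuous convex function on a barrelled space is continuous inside its domain. Zălinescu [15] gives many conditions of this kind, in particular for Fréchet spaces. Bachir and Blot [1] work in locally convex spaces under a weak\* compactness condition. In problems involving nondominated families of measures, Nutz [9] and Bartl, Cheridito and Kupper [2] replace compactness by medial limits, whose existence is an additional set-theoretic hypothesis.

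These results do not say which hypotheses are necessary. The question is pressing for [7], where the proof takes the interior of a certain convex set to be nonempty, although this does not follow from the assumptions. We therefore ask: *for which spaces does the interior point assumption produce a continuous multiplier, and how regular a multiplier does it produce in the others?*

We answer the first part exactly for arbitrary convexlike data (Theorem 1) and for closed data in locally convex spaces (Theorem 2). The condition in Theorem 2 is a property of the dual going back to Šmulian [13]; see [4]. It is strictly weaker than barrelledness, and can hold even when bounded sequences of functionals have no cluster points. For Souslin data we give a sufficient condition (Theorem 3), by the method of the Borel graph theorem [12].

The second part is studied for closed data. In the dual of a separable Banach space $E$, weak\* Borel multipliers always exist exactly when $E$ contains no copy of $\ell_1$ (Theorem 4). For constraints in the measures on an uncountable compact metric space, the multiplier theorem with universally measurable multipliers is *equivalent* to the existence of a medial limit (Theorem 5). Finally, every $[0,1]$-valued Borel function on a compact metric space is the restriction of the unique Borel multiplier of a closed problem over a larger compact space (Theorem 6). To our knowledge, the multiplier characterizations and this realization theorem are new. The finite dimensional results of [7] are not affected.

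## 2. NOTATIONS AND PRELIMINARIES

Let $Y\neq\{0\}$, $Z$, $W$ be real Hausdorff topological vector spaces. Let $C\subset Y$ and $D\subset Z$ be pointed closed convex cones with nonempty interiors. We write $\le$ for the orders they induce and $C^+$, $D^+$ for their dual cones, and we fix $e\in\operatorname{int}C$ and $d\in\operatorname{int}D$. The topological and algebraic duals of $W$ are $W^*$ and $W^\#$.

By *data* we mean a nonempty set $X_0$ and maps $F,G,H$ from $X_0$ to the nonempty subsets of $Y,Z,W$. Their image is
$$I=\bigcup_{x\in X_0}F(x)\times G(x)\times H(x).$$
The associated problem is
$$C\text{-min } F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\quad 0\in H(x),\quad x\in X_0. \tag{VP}$$
A *weak minimizer* is a triple $(\bar x,\bar y,\bar z)$ with $\bar y\in F(\bar x)$, $\bar z\in G(\bar x)\cap(-D)$ and $0\in H(\bar x)$, such that $F(x)$ misses $\bar y-\operatorname{int}C$ for every feasible $x$. A *Lagrange multiplier* for it is a pair of continuous linear maps $T:Z\to Y$, $M:W\to Y$ with $T(D)\subset C$, $T\bar z=0$ and
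$$y+Tz+Mw\notin\bar y-\operatorname{int}C,\qquad\forall (y,z,w)\in I. \tag{1}$$

A *mean* is a linear functional $m$ on $\ell_\infty$ with $m(x)\le\limsup x_n$ for all $x$. Means are positive and extend the ordinary limit. Put $\mathbb K=[-1,1]^{\mathbb N}$ and $\Delta=\{0,1\}^{\mathbb N}$, and identify $\Delta$ with the family of subsets of $\mathbb N$. A mean is *universally measurable* if its restriction to $\mathbb K$ is so. It is a *medial limit* if, in addition,
$$\int m\,d\nu=m\Big(\big(\textstyle\int x_n\,d\nu\big)_n\Big)$$
for every Borel probability $\nu$ on $\mathbb K$. We use two published results.

* The continuum hypothesis implies that a medial limit exists (Mokobodzki, see [8]; also [3]).
* If ZFC is consistent, then so is ZFC together with the statement that no finitely additive probability on $\mathbb N$ vanishing on finite sets is universally measurable on $\Delta$ (Larson [6]). In that case there is no universally measurable mean.

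Standard facts of descriptive set theory are taken from [5]. In particular, a continuous surjection between compact metric spaces has a Borel section. The next proposition is classical (cf. [3]).

**PROPOSITION 1.** *If $\nu:\Delta\to[0,\infty)$ is Borel, finitely additive and zero on finite sets, then $\nu=0$.*

*Proof.* By the topological zero-one law, $\nu$ equals a constant $\gamma$ on a comeager set. For $q=2,3$, the maps $p\mapsto p^{-1}(i)$ from $\{1,\dots,q\}^{\mathbb N}$ to $\Delta$ are continuous and open, so they pull comeager sets back to comeager sets. Hence $\mathbb N$ has a partition into $q$ sets of value $\gamma$. Thus $2\gamma=\nu(\mathbb N)=3\gamma$, and $\nu(\mathbb N)=0$. ∎

Let $(\xi_n)$ be a pointwise bounded sequence in $W^\#$. We call $\xi\in W^\#$ a *mean limit* of it if $\xi(w)\le\limsup\xi_n(w)$ for all $w$. Define the finite convex function
$$f_{(\xi_n)}(w)=\sup_n\Big(\xi_n(w)-\frac1n\Big). \tag{2}$$
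It vanishes at $0$, and it is lower semicontinuous when all $\xi_n$ are continuous.

**PROPOSITION 2.** *For $\xi\in W^\#$ the following are equivalent:*

(i) *$\xi\le f_{(\xi_n)}$;*

(ii) *$\xi$ is a mean limit of $(\xi_n)$;*

(iii) *there is a mean $m$ with $\xi(w)=m((\xi_n(w))_n)$ for all $w$.*

*Proof.* If (i) holds, then $\xi(w)\le\sup_n(\xi_n(w)-1/(ns))$ for all $s>0$. Given $N$, the terms with $n<N$ tend to $-\infty$ as $s\downarrow0$. So $\xi(w)\le\sup_{n\ge N}\xi_n(w)$, which gives (ii).

If (ii) holds, $\xi$ vanishes on the kernel of $w\mapsto(\xi_n(w))_n$. It thus induces on the range of this map a linear functional dominated by $\limsup$. A Hahn–Banach extension gives (iii). The implication (iii) ⇒ (i) is immediate. ∎

## 3. ASSUMPTIONS, A VALUE FUNCTION, AND MODEL PROBLEMS

The conditions (A1), (A2) and (CQ1) below are those of [7], where (A3) denotes finite dimensionality. The choice of the interior point $e$ in (A1) is immaterial.

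**(A1) Convexity.** For all $(y_i,z_i,w_i)\in I$ $(i=1,2)$, $\lambda\in(0,1)$ and $\varepsilon>0$, there is $(y,z,w)\in I$ with
$$y\le\lambda y_1+(1-\lambda)y_2+\varepsilon e,\quad z\le\lambda z_1+(1-\lambda)z_2,\quad w=\lambda w_1+(1-\lambda)w_2 .$$

**(A2) Interior point.** $\operatorname{int}H(X_0)\ne\emptyset$.

**(A2′) Absorption.** $H(X_0)$ is absorbing.

**(A4) Closedness.** $I+C\times D\times\{0\}$ is closed.

**(A5) Souslin property.** $I$ is a continuous image of a Polish space.

**(CQ1)** For each nonzero $(\psi,\xi)\in D^+\times W^*$ there is $(y,z,w)\in I$ with $\psi(z)+\xi(w)<0$.

All of these are preserved when a constant is added to $F$. We consider two systems.

*System 1.* There is $(y,z,0)\in I$ with $y\in-\operatorname{int}C$ and $z\in-D$.

*System 2.* There is a nonzero $(\phi,\psi,\xi)\in C^+\times D^+\times W^\#$ with $\phi(y)+\psi(z)+\xi(w)\ge0$ on $I$.

Let $\Lambda$ be a linear space with $W^*\subset\Lambda\subset W^\#$. We say that *the alternative holds in $\Lambda$* for a class of data if, whenever System 1 has no solution for a member of the class, System 2 has a solution with $\xi\in\Lambda$. Proposition 3(i) of [7] asserts that the alternative holds in $W^*$ under (A1) and (A2).

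*Remark 1.* Suppose that (A1) and (A2) hold but (A2′) fails. Then $0$ is not an interior point of the convex set $H(X_0)$, and separation gives a solution $(0,0,\xi)$ of System 2 with $\xi\in W^*$. So it suffices to prove the alternative under (A2′).

Define the value function
$$v(w)=\inf\{t:\ \exists (y,z,w)\in I,\ y\le te,\ z\le td\}.$$

**PROPOSITION 3.** *Assume (A1) and (A2′), and that System 1 has no solution.*

(i) *The function $v$ is convex and proper, its domain is $H(X_0)$, and $v(0)\ge0$. Under (A4) it is lower semicontinuous.*

(ii) *If $\ell\in W^\#$ and $\ell\le v$, then System 2 has a solution $(\phi,\psi,-\ell)$.*

(iii) *There is $\ell\in W^\#$ with $\ell\le v$.*

*Proof.* (i) Since $e$ and $d$ are interior points, $v(w)<+\infty$ exactly when $w\in H(X_0)$. Convexity follows from (A1), and $v(0)<0$ would give a solution of System 1. If $v(w)=-\infty$, choose $s>0$ with $-sw\in H(X_0)$. Convexity then gives $v(0)=-\infty$, which is impossible. Under (A4) the sets
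$$\{w:v(w)\le t\}=\{w:(te,td,w)\in I+C\times D\times\{0\}\}$$
are closed.

(ii) The set
$$O=\{(y-\ell(w)e,\ z-\ell(w)d):(y,z,w)\in I\}+\operatorname{int}C\times\operatorname{int}D$$
is open, and it is convex by (A1). If it contained the origin, we would have $v(w)<\ell(w)$ for some $w$. Hence some nonzero $(\phi,\psi)\in Y^*\times Z^*$ is nonnegative on $O$. As $O+C\times D\subset O$, we have $\phi\in C^+$ and $\psi\in D^+$, and we may normalize so that $\phi(e)+\psi(d)=1$. Then $\phi(y)+\psi(z)-\ell(w)\ge0$ on $I$.

(iii) The directional derivative $v'(0;\cdot)$ is finite and sublinear by (i) and (A2′). Any linear minorant $\ell$ of it satisfies $\ell\le v-v(0)\le v$. ∎

**PROPOSITION 4.** *Assume (A1) and (CQ1). A weak minimizer $(\bar x,\bar y,\bar z)$ has a Lagrange multiplier if and only if System 2 for $(F-\bar y,G,H)$ has a solution with $\xi\in W^*$.*

*Proof.* (⇒) The set $\{y+Tz+Mw:(y,z,w)\in I\}+\operatorname{int}C$ is open and convex, and it misses $\bar y$ by (1). Separate it from $\bar y$ by some $\phi\in C^+\setminus\{0\}$. Then $(\phi,\phi T,\phi M)$ is a solution.

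(⇐) We argue as in [7, Theorem 3]. By (CQ1), $\phi\ne0$, so we may take $\phi(e)=1$. Inserting $(\bar y,\bar z,0)$ gives $\psi(\bar z)=0$. Put $T=\psi(\cdot)e$ and $M=\xi(\cdot)e$. Then $\phi(y+Tz+Mw-\bar y)\ge0$ on $I$, which implies (1). ∎

At a weak minimizer, System 1 for $(F-\bar y,G,H)$ has no solution. So, under (CQ1), each alternative theorem in $W^*$ yields a Lagrange multiplier theorem.

Our necessity proofs use one family of problems. For a convex function $f:W\to\mathbb R$, the *model problem* $(P_f)$ has the data
$$X_0=W,\qquad F(x)=\{(f(x)-f(0))e\},\qquad G(x)=\{-d\},\qquad H(x)=\{-x\}.$$
Its only feasible point is $0$. Hence $(0,0,-d)$ is a weak minimizer, and System 1 has no solution.

**PROPOSITION 5.** *The problem $(P_f)$ satisfies (A1), (A2), (A2′) and (CQ1). It satisfies (A4) if $f$ is lower semicontinuous. The solutions of System 2 are the triples $(\phi,0,\phi(e)\xi)$ with $\phi\in C^+\setminus\{0\}$, $\xi\in W^\#$ and $\xi\le f-f(0)$.*

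*Proof.* We may assume $f(0)=0$. The first assertion is clear.

For (A4) it suffices to show that $\{(y,x):f(x)e\le y\}$ is closed. If $y-f(x)e\notin C$, choose $t<f(x)$ with $y-te\notin C$. For $(y',x')$ near $(y,x)$ we have $y'-te\notin C$ and $f(x')>t$. Therefore $y'-f(x')e\notin C$.

System 2 for a triple $(\phi,\psi,\eta)$ reads $\phi(e)f(x)-\psi(d)-\eta(x)\ge0$ for all $x$. Taking $x=0$ gives $\psi=0$. If $\phi=0$, then also $\eta=0$. So $\phi(e)>0$, and the last assertion follows. ∎

A linear functional $\xi\le f-f(0)$ will be called a *multiplier of $(P_f)$*.

## 4. CONTINUOUS MULTIPLIERS

**THEOREM 1 (Arbitrary Data).** *The following are equivalent:*

(i) *the alternative holds in $W^*$ for all data satisfying (A1) and (A2);*

(ii) *under (A1), (A2) and (CQ1), every weak minimizer has a Lagrange multiplier;*

(iii) *$W^*=W^\#$.*

*Proof.* Remark 1 and Proposition 3 give (iii) ⇒ (i), and Proposition 4 gives (i) ⇒ (ii). Assume (ii) and let $\lambda\in W^\#$. By Propositions 4 and 5, $(P_\lambda)$ has a continuous multiplier. The only linear minorant of $\lambda$ is $\lambda$ itself, so $\lambda\in W^*$. ∎

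*Remark 2.* Every infinite dimensional metrizable $W$ carries a discontinuous linear functional $\lambda$. The problem $(P_\lambda)$ then contradicts Proposition 3(i) and Theorems 1–3 and 7 of [7] in the case (A2). For Theorem 7, note that the proof of (⇒) in Proposition 4 does not use $T\bar z=0$. The step that fails in [7] is the claim that $I+\operatorname{int}C\times D\times\{0\}$ has an interior point.

The counterexample is not closed. For closed data the answer is different.

**THEOREM 2 (Closed Data).** *Let $W$ be locally convex, and let $\Lambda$ be a linear space with $W^*\subset\Lambda\subset W^\#$. The following are equivalent:*

(i) *the alternative holds in $\Lambda$ for all data satisfying (A1), (A2) and (A4);*

(ii) *the alternative holds in $\Lambda$ for all data satisfying (A1), (A2′) and (A4);*

(iii) *every pointwise bounded sequence in $W^*$ has a mean limit in $\Lambda$.*

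*When $\Lambda=W^*$, they are also equivalent to each of the following:*

(iv) *under (A1), (A2), (A4) and (CQ1), every weak minimizer has a Lagrange multiplier;*

(v) *(Šmulian's intersection property) every decreasing sequence of nonempty, weak\* closed, weak\* bounded convex subsets of $W^*$ has a common point.*

*Proof.* (iii) ⇒ (ii). Suppose that System 1 has no solution. By Proposition 3(i), $v$ is proper, convex and lower semicontinuous, and $v(0)\ge0$. Such a function is the supremum of its continuous affine minorants. Hence there are $\xi_n\in W^*$ with $\xi_n-1/n\le v$.

Given $w$, choose $s>0$ with $\pm sw\in H(X_0)$. Then
$$s|\xi_n(w)|\le1+\max\{v(sw),v(-sw)\},$$
so $(\xi_n)$ is pointwise bounded. A mean limit $\ell\in\Lambda$ satisfies $\ell\le v$, and Proposition 3(ii) applies.

(ii) ⇒ (i). This is Remark 1.

(i) ⇒ (iii). Let $f$ be the function (2). By Proposition 5, $(P_f)$ has a multiplier in $\Lambda$. By Proposition 2, this multiplier is a mean limit.

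Now let $\Lambda=W^*$. Proposition 4 gives (i) ⇒ (iv). Applied to the same problem $(P_f)$, it gives (iv) ⇒ (iii).

Assume (iii), let $(K_n)$ be as in (v), and pick $\xi_n\in K_n$. A mean limit $\xi\in W^*$ satisfies $\xi(w)\le\sup_{\eta\in K_n}\eta(w)$ for all $w$ and $n$. By separation, $\xi\in K_n$ for all $n$. Conversely, if (v) holds, a common point of the weak\* closed convex hulls of the tails of $(\xi_n)$ is a mean limit. ∎

In metrizable spaces there is a dichotomy, which extends to all translates of the constraint.

**COROLLARY 1.** *If $W$ is barrelled, conditions (i)–(v) of Theorem 2 hold with $\Lambda=W^*$. If $W$ is locally convex and metrizable but not barrelled, there is a model problem satisfying (A4) that has no Lagrange multiplier, whatever constant is added to $H$.*

*Proof.* In a barrelled space the sets in (v) are weak\* compact.

For the second part we use a gliding hump. There is a pointwise bounded set $B\subset W^*$ that is unbounded on every neighbourhood of $0$. Put $b(w)=\sup_{\zeta\in B}|\zeta(w)|$, and let $(U_n)$ be a decreasing base of balanced neighbourhoods of $0$. Inductively choose $c_n\in(0,2^{-n}]$ with $c_nb(w_k)\le2^{-n}$ for $k<n$. Then choose $w_n\in U_n$ and $\zeta_n\in B$ with
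$$|\zeta_k(w_n)|\le1\quad(k<n),\qquad c_n\zeta_n(w_n)\ge3n.$$
The functionals $\eta_n=\zeta_n/n$ tend to $0$ pointwise. The sum $\lambda=\sum c_n\eta_n$ is discontinuous, since $w_n\to0$ and $\lambda(w_n)\ge3-1-1$.

Consider the finite, convex, lower semicontinuous function
$$f(w)=\sum_nc_n\max\{0,\,1+\eta_n(w)\}.$$
Adding $w_0$ to $H$ gives, up to a constant in $F$, the model problem of $f(w_0+\cdot)$. Let $\xi$ be one of its multipliers. Choose $N$ with $|\eta_n(w_0)|<1/2$ for $n>N$. If $\eta_1(w)=\dots=\eta_N(w)=0$, then
$$f(w_0+sw)=f(w_0)+s\lambda(w)$$
for small $|s|$, whence $\xi(w)=\lambda(w)$. Thus $\xi-\lambda$ is a linear combination of $\eta_1,\dots,\eta_N$, and $\xi$ is discontinuous. Now apply Propositions 4 and 5. ∎

Outside metrizable spaces, Theorem 2 covers cases in which cluster points of bounded sequences are not available.

**EXAMPLE.** Let $W$ consist of the finite signed measures on $[0,1]$ that are sums of a purely atomic and an absolutely continuous measure. Give $W$ the weak topology induced by the bounded Lebesgue measurable functions, without identifying functions that agree almost everywhere.

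A pointwise bounded sequence $(u_n)$ in $W^*$ is uniformly bounded, by the Banach–Steinhaus theorem on the atomic measures. By Mazur's lemma in $L^2$, suitable $\tilde u_n\in\operatorname{conv}\{u_k:k\ge n\}$ converge almost everywhere. Let $u$ be their pointwise limit along a free ultrafilter. Then $u$ is Lebesgue measurable. For both kinds of measure $\mu$, the integral $\int u\,d\mu$ is the ultrafilter limit of $\int\tilde u_n\,d\mu$. So $u$ is a mean limit of $(u_n)$, and (i)–(v) hold.

Yet the Rademacher functions, with values $\pm1$ everywhere, have no cluster point in $W^*$. A cluster point would have modulus $1$ everywhere and vanish almost everywhere.

We next show that the theorem of [7] is valid for a large class of data without closedness. Recall that a Hausdorff locally convex space is *ultrabornological* if it is a locally convex inductive limit of Banach spaces. All Fréchet spaces are of this kind.

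**THEOREM 3 (Souslin Data).** *Let $W$ be ultrabornological. The alternative holds in $W^*$ for all data satisfying (A1), (A5) and either (A2) or (A2′).*

*Proof.* Suppose that System 1 has no solution. By Remark 1 we may assume (A2′). Put $a=v(0)+1$. The set $U=\{w:v(w)<a\}$ is convex and absorbing. It is the projection to $W$ of
$$I\cap\big[(ae-\operatorname{int}C)\times(ad-\operatorname{int}D)\times W\big].$$
Hence $U=h(\mathbb N^{\mathbb N})$ for a continuous map $h$. Since $W$ is Hausdorff, $U$ results from the Souslin operation applied to the closures of the $h$-images of the basic open sets.

Let $J:E\to W$ be a continuous linear map from a Banach space. Then $J^{-1}(U)$ also results from the Souslin operation on closed sets, so it has the Baire property. The set $U_0=J^{-1}(U\cap(-U))$ thus has the Baire property, and it is nonmeager because it is convex and absorbing. By Pettis's theorem, $2U_0=U_0-U_0$ is a neighbourhood of $0$ in $E$.

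As $W$ is ultrabornological, $U\cap(-U)$ is a neighbourhood of $0$ in $W$. The functional $\ell$ of Proposition 3(iii) is bounded on it, and is therefore continuous. Apply Proposition 3(ii). ∎

*Remark 3.* Assumption (A5) holds if $X_0$ is Polish and $F,G,H$ are single-valued and continuous. It also holds if $X_0$ is Polish, $Y,Z,W$ are separable Fréchet spaces, and the three graphs are Borel.

Separability of $X_0$ cannot be dropped. Let $W$ be a separable infinite dimensional Banach space and let $\lambda\in W^\#\setminus W^*$. In $X_0=L^\infty[0,1]$ choose points $p_w$ $(w\in W)$ at mutual distance $1$, and put
$$\Theta(x)=\sum_w\max\{0,\,1-3\|x-p_w\|\}\,w .$$
Locally at most one term is nonzero, so $\Theta$ and $\lambda\circ\Theta$ are continuous. Also $\Theta$ is onto. Composing the data of $(P_\lambda)$ with $\Theta$ gives continuous data with the same image $I$, for which the alternative fails in $W^*$.

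## 5. MEASURABLE MULTIPLIERS IN DUAL SPACES

From now on, *closed data* are data satisfying (A1), (A2′) and (A4). In this section $E$ is a separable Banach space, and $W=E^*$ carries the weak\* topology. Note that (A2′) holds as soon as $0$ is a norm interior point of $H(X_0)$. A linear functional on $W$ is called Borel, or universally measurable, if it is so on the weak\* compact unit ball.

**THEOREM 4.** *For the class of all closed data, the following statements are true.*

(i) *The alternative holds in $W^*=E$ if and only if $E$ is reflexive.*

(ii) *It holds in the space of Borel functionals if and only if $E$ contains no isomorphic copy of $\ell_1$.*

(iii) *If $E$ contains a copy of $\ell_1$, it holds in the space of universally measurable functionals if and only if there is a universally measurable mean.*

*Proof.* Pointwise bounded sequences in $E$ are norm bounded. We apply Theorem 2 throughout.

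For (i), condition (v) of that theorem is Šmulian's criterion for reflexivity [13].

If $E$ contains no copy of $\ell_1$, then by Rosenthal's theorem [11] every bounded sequence has a weakly Cauchy subsequence. Its pointwise limit on $W$ is a Borel mean limit. If $m$ is a universally measurable mean, then $w\mapsto m((w(\xi_n))_n)$ is a universally measurable mean limit of any bounded sequence $(\xi_n)$. This proves the "if" parts of (ii) and (iii).

Now let $(\xi_n)$ be equivalent to the unit vector basis of $\ell_1$, and put $Rw=(w(\xi_n))_n$. By the Hahn–Banach theorem, $R(B)\supset\mathbb K$ for some closed ball $B$. The continuous surjection $R:B\cap R^{-1}(\mathbb K)\to\mathbb K$ has a Borel section $s$.

By Proposition 2, each mean limit of $(\xi_n)$ has the form $\xi=m\circ R$ for a mean $m$. Then $m=\xi\circ s$ on $\mathbb K$. If $\xi$ is universally measurable, so is $m$. If $\xi$ were Borel, the restriction of $m$ to $\Delta$ would contradict Proposition 1. ∎

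## 6. CONSTRAINTS WITH VALUES IN MEASURES

Let $\Omega$ be a compact metric space, and let $W=\mathcal M(\Omega)$ be the space of finite signed Borel measures on it. Here one wants a multiplier to be a *function* $u$ on $\Omega$, acting by $\mu\mapsto\int u\,d\mu$. The space $\mathcal U$ of bounded universally measurable functions is the largest space of functions that act in this way on all of $W$. The *narrow* topology is $\sigma(W,C(\Omega))$.

For a uniformly bounded sequence $g=(g_n)$ in $C(\Omega)$, write $(P_g)$ for the model problem of
$$f(\mu)=\sup_n\Big(\int g_n\,d\mu-\frac1n\Big).$$
Its data are narrowly closed. If $\Omega$ is uncountable, there is a continuous surjection $g:\Omega\to\mathbb K$. Indeed, $\Omega$ contains a Cantor set, which maps continuously onto $\mathbb K$, and the coordinates extend by Tietze's theorem.

**THEOREM 5.** *Let $\Omega$ be an uncountable compact metric space, and let $g:\Omega\to\mathbb K$ be a continuous surjection. The following are equivalent:*

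(i) *the alternative holds in $\mathcal U$ for all data that are closed for $\sigma(W,\mathcal U)$;*

(ii) *the alternative holds in $\mathcal U$ for all narrowly closed data;*

(iii) *the single problem $(P_g)$ has a multiplier in $\mathcal U$;*

(iv) *a medial limit exists.*

*Hence, if ZFC is consistent, each of these statements is independent of ZFC. No bounded Borel function is a multiplier of $(P_g)$.*

*Proof.* Narrowly closed data are closed for the finer topology $\sigma(W,\mathcal U)$, so (i) ⇒ (ii). Proposition 5 gives (ii) ⇒ (iii).

(iii) ⇒ (iv). Let $u\in\mathcal U$ be a multiplier. By Proposition 2 there is a mean $m$ with
$$\int u\,d\mu=m\Big(\big(\textstyle\int g_n\,d\mu\big)_n\Big),\qquad\forall\mu\in W. \tag{3}$$
Dirac measures give $u=m\circ g$. If $s$ is a Borel section of $g$, then $m=u\circ s$ on $\mathbb K$, so $m$ is universally measurable. Let $\nu$ be a Borel probability on $\mathbb K$. Applying (3) to the image of $\nu$ under $s$ gives $\int m\,d\nu=m((\int x_n\,d\nu)_n)$. Thus $m$ is a medial limit.

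If $u$ were Borel, $m=u\circ s$ would be Borel, contrary to Proposition 1. This proves the last assertion as well.

(iv) ⇒ (i). This is the use of medial limits familiar from [8, 9]. We verify condition (iii) of Theorem 2 for $W^*=\mathcal U$. A sequence $(u_n)$ in $\mathcal U$ that is pointwise bounded on $W$ is uniformly bounded, by the Banach–Steinhaus theorem. We may assume $|u_n|\le1$.

Let $m$ be a medial limit and put $u(\omega)=m((u_n(\omega))_n)$. Given a Borel probability $\mu$, let $\nu$ be the image of its completion under $\omega\mapsto(u_n(\omega))_n$. Since $m$ is $\nu$-measurable, $u$ is $\mu$-measurable, and
$$\int u\,d\mu=\int m\,d\nu=m\Big(\big(\textstyle\int u_n\,d\mu\big)_n\Big).$$
By linearity the outer terms agree for every $\mu\in W$. So $u\in\mathcal U$ is a mean limit of $(u_n)$.

Independence follows from the two results quoted in Section 2. ∎

By the proof of Theorem 4(ii), multipliers in the absence of $\ell_1$ can be taken to be pointwise limits of sequences of continuous functionals. One might expect that a closed problem which has a Borel multiplier always has one of low Baire class. Our last theorem shows that it need not.

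**THEOREM 6.** *Let $P$ be a nonempty compact metric space and let $a:P\to[0,1]$ be a Borel function. There are a compact metric space $\Omega\supset P$ and continuous functions $g_n:\Omega\to[0,1]$ such that exactly one bounded Borel function $u$ is a multiplier of $(P_g)$. This function satisfies $u|_P=a$.*

*Proof.* *Construction.* Let $\mathcal N\subset\Delta$ be the set of sequences with infinitely many ones; it is homeomorphic to $\mathbb N^{\mathbb N}$. The graph of $a$ is Borel, so it is the image of a continuous map $\pi:\mathcal N\to P\times[0,1]$. Let $Q$ be the closure of $\{(b,\pi(b)):b\in\mathcal N\}$ in $\Delta\times P\times[0,1]$. It has two properties.

(a) If $(b,x,t)\in Q$ and $b\in\mathcal N$, then $t=a(x)$. This follows from the continuity of $\pi$ at $b$.

(b) For each $x\in P$ there is $b\in\mathcal N$ with $(b,x,a(x))\in Q$.

Let $\Omega$ be the disjoint union of $P$ and $Q\times\Delta$. We say that the points $x$ and $(b,x,t,c)$ *lie over* $x$.

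Put $k_n(b)=1+b_1+\dots+b_n$. If $b\in\mathcal N$, then $k_n(b)\to\infty$. Otherwise $k_n(b)$ is eventually equal to a constant $k(b)$. Let $(\theta_n)$ be a sequence in $C(P,[0,1])$ all of whose tails are uniformly dense. Define continuous functions on $\Omega$ by
$$g_n(x)=\theta_n(x),\qquad g_n(b,x,t,c)=|\theta_n(x)-t|\;c_{k_n(b)} .$$
Define a Borel function $u$ by $u=a$ on $P$ and
$$u(b,x,t,c)=\begin{cases}0,& b\in\mathcal N,\\ |a(x)-t|\;c_{k(b)},& b\notin\mathcal N.\end{cases}$$
For each $\omega$ over $x$ we have
$$|g_n(\omega)-u(\omega)|\le|\theta_n(x)-a(x)|\qquad\text{for all large } n. \tag{4}$$
This is trivial on $P$. It follows from (a) if $b\in\mathcal N$, and from the triangle inequality if $b\notin\mathcal N$.

*Existence.* Let $\mu\in W$, and let $\rho$ be the image of $|\mu|$ under the projection $\Omega\to P$. By Lusin's theorem and the choice of $(\theta_n)$, there are $n_j\to\infty$ with $\theta_{n_j}\to a$ $\rho$-almost everywhere. By (4), $g_{n_j}\to u$ $|\mu|$-almost everywhere. Hence
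$$\int u\,d\mu=\lim_j\int g_{n_j}\,d\mu\le\limsup_n\int g_n\,d\mu .$$
By Proposition 2, $u$ is a multiplier.

*Uniqueness.* Let $u'$ be a bounded Borel multiplier. By Proposition 2 there is a mean $m$ with $u'(\omega)=m((g_n(\omega))_n)$ for all $\omega$. Fix $x\in P$, take $b$ as in (b), and put
$$\nu(c)=u'(b,x,a(x),c)=m\Big(\big(|\theta_n(x)-a(x)|\,c_{k_n(b)}\big)_n\Big),\qquad c\in\Delta .$$
The first expression shows that $\nu$ is Borel. The second shows that it is nonnegative and finitely additive. It vanishes on finite sets because $k_n(b)\to\infty$.

By Proposition 1, $\nu(\mathbb N)=0$, that is,
$$m\big((|\theta_n(x)-a(x)|)_n\big)=0 .$$
For every $\omega$ over $x$, inequality (4) now gives
$$|u'(\omega)-u(\omega)|\le m\big((|g_n(\omega)-u(\omega)|)_n\big)=0 .$$
Since $x$ was arbitrary, $u'=u$. ∎

**COROLLARY 2.** *For every countable ordinal $\alpha$ there is a narrowly closed problem, over some compact metric space, that has a bounded Borel function as a multiplier but no function of Baire class $\alpha$.*

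*Proof.* In Theorem 6 take $P=[0,1]$ and a Borel function $a$ that is not of Baire class $\alpha$. Restriction to $P$ does not raise the Baire class. ∎

*Remark 4.* Restricting a model problem to a convex absorbing set does not change its multipliers. In Sections 5 and 6 we may restrict the model problems to the unit ball. The failures found there thus occur even when $X_0$ is a compact metrizable convex set, $H$ is linear and continuous, and the Slater condition holds with respect to the norm.
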